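# FINITE-SAMPLE THEORY OF GAUSSIAN VARIATIONAL INFERENCE FOR POISSON AND LOGISTIC MIXED MODELS WITH ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Gaussian variational approximation replaces the log-likelihood of a mixed model by a lower bound. For Poisson and logistic responses we show that the same fit gives an upper bound, and controls the exact conditional distributions of the linear predictors, for every design and every data set. In the Poisson case the two bounds differ by a weighted sum of remainders in Stirling's formula. This sum is at most $\frac1{12}\sum_i w_ic_i^2$, where the $w_i$ are the fitted means and the $c_i$ are the fitted variances of the linear predictors. The constant is sharp, and an analogous logistic bound holds with $1/6$. Conservative confidence regions with guaranteed finite-sample coverage follow, even for small groups. When the linear predictors have bounded variances, we bound the expected error by a quantity from the working linear mixed model. For Lipschitz parametrizations on a rectangle this bounds the error of the variational estimator, without any assumption of independent groups.

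*Key words and phrases:* Brascamp-Lieb inequality, crossed random effects, finite-sample inference, generalized linear mixed models, Laplace approximation, leverage, Stirling's formula.

## 1. Introduction

The likelihood of a generalized linear mixed model is an integral over the random effects. Gaussian variational approximation avoids the integral by maximizing a tractable lower bound (Opper and Archambeau (2009); Ormerod and Wand (2012)). It is most useful for crossed, spatial and other designs in which the integral does not factorize. In such designs the user has no easy way to tell how far below the log-likelihood the bound lies.

Hall, Ormerod and Wand (2011) studied the method in a Poisson model with a random intercept and $m$ independent groups of size $n$. They proved consistency at rate $m^{-1/2}+n^{-1}$, and observed that consistency can fail for fixed $n$. Among the matters they left open were disparate group sizes, general covariance structures, other response families and inference. Hall, Pham, Wand and Wang (2011) obtained limit distributions in the same model. Later work treats independent groups (Westling and McCormick (2019)), additive models (Hui et al. (2019)) and a composite likelihood for crossed effects (Xu, Reid and Kong (2023)). Shun and McCullagh (1995) and Ogden (2017) address parallel questions for the Laplace approximation. These results are asymptotic, and they depend on the structure of the design.

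This article gives a theory that does not depend on that structure. Its basis is an inequality that reduces the error of the approximation to one-dimensional errors, weighted by the leverages of the fit. For a Poisson model with any design, any Gaussian covariance and any data, it states that

$$0\le \text{log-likelihood}-\text{variational lower bound}\le \frac1{12}\sum_i \widehat w_i\,\widehat c_i^{\,2}. \tag{1.1}$$

Here $\widehat w_i$ is the $i$th fitted mean and $\widehat c_i$ is the fitted variance of the $i$th linear predictor. The constant is that of Stirling's series and cannot be lowered. A version with $1/6$ holds for logistic, negative binomial and several other responses.

We draw three statistical consequences. First, at a given parameter value, prediction intervals are accurate on average whenever the $\widehat c_i$ are small on average, however large the right-hand side of (1.1) may be. Second, there are confidence regions for the model parameters that need no integration over the random effects and have at least their nominal coverage at every sample size. Third, for Poisson and logistic models with bounded latent variances and a Lipschitz parametrization, we bound the error of the variational estimator in every design. In the random intercept model this last bound is weaker than the known rates. Its merit is that it needs no independent groups.

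Error bounds for Gaussian approximations have been given by Dehaene (2019), Kasprzak, Giordano and Broderick (2022) and Katsevich and Rigollet (2024). They involve large-sample conditions or terms that are not computed from the fit. The diagnostics of Huggins et al. (2020) use Monte Carlo estimates. Closest in spirit are the upper bounds that Minka (2005), Liu and Ihler (2011) and Bouchard and Lakshminarayanan (2015) derive from Hölder's inequality, whose weights sum to one. We use the Brascamp-Lieb inequality, which permits weights that sum to the effective degrees of freedom. To our knowledge, (1.1) and the design-free results that follow from it are new.

Section 2 sets out the model and the approximation. The results are stated in Section 3 and proved in Section 4. Section 5 discusses their limitations.

## 2. Mixed Model with Arbitrary Design

Given linear predictors $\eta=(\eta_1,\dots,\eta_N)$, the responses $Y_1,\dots,Y_N$ are independent, and $Y_i$ has density or mass function $\exp\{-V_i(\eta_i)\}$. The dependence of $V_i$ on $Y_i$ is suppressed. We assume that

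$$\eta=\nu+A\xi,\qquad \xi\sim N(0,I_d),$$

where the vector $\nu$ and the $N\times d$ matrix $A$ are continuous functions of a parameter $\theta\in\Theta$. In the usual notation $\nu=X\beta$, plus any offsets, and $A=Z\Sigma^{1/2}$. Covariates are treated as fixed. Write $a_i^{\mathrm T}$ for the $i$th row of $A$, and put $K=AA^{\mathrm T}$. There is no restriction on $N$, on $d$ or on the rank of $K$.

The *Poisson model* has $V_i(\eta)=e^\eta-Y_i\eta+\log(Y_i!)$. The *logistic model* has $Y_i\in\{0,1\}$ and $V_i(\eta)=\log(1+e^\eta)-Y_i\eta$. Both satisfy the following condition:

(A1) each $V_i$ is three times differentiable, with $V_i''>0$ and $|V_i'''|\le V_i''$.

So do binomial and ordinal responses with logit link, and negative binomial and gamma responses with log link and given shape.

The log-likelihood is $\ell(\theta)=\log E\exp\{-\sum_iV_i(\eta_i)\}$, the expectation being over $\xi$. Let $p$ be the law of $\xi$ given $Y$, and let $\mathrm{KL}$ denote Kullback-Leibler divergence. For $q=N(\mu,\Lambda)$, put

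$$\underline\ell(\theta,q)=-\sum_iE_qV_i(\eta_i)-\tfrac12\big(\|\mu\|^2+\operatorname{tr}\Lambda-d-\log|\Lambda|\big)=\ell(\theta)-\mathrm{KL}(q\,\|\,p). \tag{2.1}$$

The *Gaussian variational approximation* is $\underline\ell(\theta)=\sup_q\underline\ell(\theta,q)$. The variational estimator $\widehat{\underline\theta}$ maximizes it over $\Theta$.

For $w\in(0,\infty)^N$, let $W=\operatorname{diag}(w)$ and define

$$\Lambda(w)=(I+A^{\mathrm T}WA)^{-1},\quad C(w)=A\Lambda(w)A^{\mathrm T},\quad c_i=c_i(w)=C_{ii}(w),\quad h_i=w_ic_i .$$

Thus $c_i$ and $h_i$ are the prediction variance and the leverage of observation $i$ in a linear mixed model with error variances $1/w_i$. Put

$$G(w)=\sum_iw_i\,c_i(w)^2=\sum_ih_ic_i .$$

For $r\in\mathbb R^N$, let $q_{r,w}=N\{A^{\mathrm T}r,\Lambda(w)\}$. Under this law $\eta_i$ has mean $\nu_i+(Kr)_i$ and variance $c_i$.

Under (A1), each $V_i$ lies above an affine function and has derivatives of at most exponential growth. Hence (2.1) is finite, and tends to $-\infty$ as $(\mu,\Lambda)$ leaves compact subsets of its domain. A maximizer therefore exists. Differentiating in $\mu$ and $\Lambda$ shows, as in Opper and Archambeau (2009), that it is $\widehat q=q_{\widehat r,\widehat w}$, where

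$$\widehat r_i=-E_{\widehat q}\,V_i'(\eta_i),\qquad \widehat w_i=E_{\widehat q}\,V_i''(\eta_i). \tag{2.2}$$

We write $\widehat c_i$ and $\widehat h_i$ for the values at $\widehat w$. An observation with $a_i=0$ contributes the same constant to $\ell$ and to $\underline\ell$. It is omitted from all sums and products weighted by $h_i$.

## 3. Theoretical Results

The results in Sections 3.1–3.3 are deterministic. They hold at each $\theta$ and for each data set, whether or not the model is correct. Sections 3.4 and 3.5 assume that the data come from the model.

### 3.1. Reduction to one dimension

Fix $r$ and $w$. Let $p_i$ and $q_i$ be the laws of $\eta_i$ under $p$ and $q_{r,w}$. Define a density on the line, and a weighted sum of divergences, by

$$\pi_i(\eta)\propto\exp\Big\{-\frac{V_i(\eta)+r_i\eta}{h_i}\Big\},\qquad \Delta(r,w)=\sum_ih_i\,\mathrm{KL}(q_i\,\|\,\pi_i).$$

**Theorem 1.** *Suppose that each $\pi_i$ can be normalized and each $V_i$ is integrable under $q_i$. Then, for all non-negative functions $f_i$ that are integrable under $\pi_i$,*

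$$E_p\prod_if_i(\eta_i)^{h_i}\le \exp\big\{\Delta(r,w)-\mathrm{KL}(q_{r,w}\|\,p)\big\}\prod_i\big(E_{\pi_i}f_i\big)^{h_i}. \tag{3.1}$$

*Moreover,*

$$\ell(\theta)-\underline\ell(\theta,q_{r,w})+\sum_ih_i\,\mathrm{KL}(p_i\,\|\,\pi_i)\le\Delta(r,w). \tag{3.2}$$

No smoothness or convexity is assumed. The left-hand side of (3.2) contains two non-negative intractable quantities: the error in the log-likelihood, and the error in the conditional distributions of the linear predictors. The right-hand side involves only univariate integrals.

Under (A1) the hypotheses hold at $(\widehat r,\widehat w)$, because by (2.2) the increasing function $V_i'+\widehat r_i$ takes both signs. We then write $\widehat\Delta(\theta)=\Delta(\widehat r,\widehat w)$, so that

$$\underline\ell(\theta)\le\ell(\theta)\le\underline\ell(\theta)+\widehat\Delta(\theta). \tag{3.3}$$

### 3.2. Stirling's formula for Poisson mixed models

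The remainder in Stirling's formula is

$$S(a)=\log\Gamma(a)-(a-\tfrac12)\log a+a-\tfrac12\log(2\pi).$$

It satisfies $0<S(a)<1/(12a)$, and $12aS(a)\to1$ as $a\to\infty$. Let $g(t)=e^t-1-t$. With $r=Y-w$, define

$$D(w)=\sum_i\{w_i\log w_i-w_i-\log(Y_i!)\}+r^{\mathrm T}\nu+\tfrac12r^{\mathrm T}Kr-\tfrac12\log|I+A^{\mathrm T}WA|,$$

$$\delta_i(w)=\frac{\partial D}{\partial w_i}=\log w_i-\nu_i-(Kr)_i-\tfrac12c_i .$$

The function $D$ is the dual objective of Khan et al. (2013), who showed that its minimum is $\underline\ell(\theta)$.

**Theorem 2.** *In the Poisson model the following hold.*

(i) *At the variational fit, $e^{\eta_i}$ has under $\pi_i$ the gamma distribution with mean $\widehat w_i$ and shape $1/\widehat c_i$, and*

$$0\le\ell(\theta)-\underline\ell(\theta)\le\widehat\Delta(\theta)=\sum_i\widehat h_i\,S(1/\widehat c_i)\le\tfrac1{12}G(\widehat w).$$

(ii) *For each $a>0$ there is a sequence of models with $N=d=1$ along which $\widehat h_1\to1$, $\widehat c_1\to1/a$ and $\ell-\underline\ell\to S(a)$. Hence $S$ cannot be replaced by a smaller continuous function, nor $1/12$ by a smaller constant.*

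(iii) *For every $w\in(0,\infty)^N$,*

$$-\sum_iw_i\,g\{-\delta_i(w)\}\le\ell(\theta)-D(w)\le\sum_ih_i\,S(1/c_i).$$

In a random intercept model, part (i) bounds the error by $\sum_j1/(12\widehat w_{j\bullet})$, where $\widehat w_{j\bullet}$ is the fitted total of group $j$. One hundred groups with fitted totals of at least 20 thus have a combined error below $0.42$.

Part (iii) does not require the optimization to have converged. It also covers the Laplace approximation $\ell_{\rm L}$. If $w_i=e^{\eta_i}$ is evaluated at the mode of $p$, then $\log w=\nu+K(Y-w)$. Substitution gives $D(w)=\ell_{\rm L}(\theta)$ and $\delta_i=-c_i/2$. Therefore, in every Poisson mixed model,

$$-\sum_iw_i\big(e^{c_i/2}-1-c_i/2\big)\le\ell(\theta)-\ell_{\rm L}(\theta)\le\tfrac1{12}\sum_iw_ic_i^2 .$$

### 3.3. Other response families, and prediction

**Theorem 3.** *If* (A1) *holds, then $0\le\ell(\theta)-\underline\ell(\theta)\le\widehat\Delta(\theta)\le G(\widehat w)/6$.*

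Let $H=\sum_i\widehat h_i$ be the effective degrees of freedom, and let $\bar c=G(\widehat w)/H$ be the leverage-weighted average of the fitted variances. The bound $H\bar c/6$ grows with the number of random effects. However, dividing (3.2) by $H$ gives

$$H^{-1}\sum_i\widehat h_i\,\mathrm{KL}(p_i\,\|\,\pi_i)\le\bar c/6,$$

in which that number does not appear.

There is also a simultaneous statement. Let $\mathcal I_i$ be an interval of $\pi_i$-probability $1-\alpha$, and let $t>0$. Take $f_i=\exp\{\pm4t\,1(\eta_i\notin\mathcal I_i)\}$ in (3.1), and apply Hoeffding's lemma and Markov's inequality. This gives

$$P_\theta\Big\{\Big|H^{-1}\sum_i\widehat h_i\,1(\eta_i\notin\mathcal I_i)-\alpha\Big|\ge t\ \Big|\ Y\Big\}\le2\exp\{-H(2t^2-\bar c/6)\}.$$

So when $\bar c$ is small and $H$ is large, the weighted proportion of intervals that miss is close to $\alpha$, however strongly the linear predictors are correlated. For Poisson responses the intervals come from gamma quantiles, and $6$ may be replaced by $12$. These statements treat $\theta$ as known.

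### 3.4. Size of the error

We next bound the error before the data are seen. We use two further conditions:

(A2) the model is Poisson or logistic;

(A3) $K_{ii}\le\kappa$ for all $i$ and all $\theta\in\Theta$.

Under (A2) the *working weights* $\omega_i=V_i''(\nu_i)$ do not depend on the responses. Put

$$\bar G(\theta)=G(\omega)=\sum_i\omega_i\,c_i(\omega)^2 .$$

**Theorem 4.** *Assume* (A2) *and* (A3). *There is a constant $M$, depending only on $\kappa$, such that*

$$E_\theta\{\ell(\theta)-\underline\ell(\theta)\}\le M\,\bar G(\theta).$$

*In the Poisson model the computable bound is also of at most this order: $E_\theta\widehat\Delta(\theta)\le e^{13\kappa}\bar G(\theta)/6$.*

Since $\sum_ih_i\le d$, we always have $\bar G\le d\max_ic_i(\omega)$. In the examples below, $\nu$ is constant for simplicity, and $\omega_0$ is the common working weight.

*Example 1: disparate groups.* With a random intercept of variance $\sigma^2$ and group sizes $n_1,\dots,n_m$, we have $c_i=1/(\sigma^{-2}+n_j\omega_0)$ in group $j$. Hence $\bar G\le\omega_0^{-1}\sum_jn_j^{-1}$.

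*Example 2: crossed effects.* Suppose that rows and columns have $m$ levels in all, each level is observed $n$ times, and no cell is observed twice. The pattern of observed cells is otherwise arbitrary. Let $R_i$ be the least-squares leverages of the incidence matrix $Z$. Then $\omega_0c_i\le R_i\le1$ and $\sum_iR_i\le m$. If $f$ is the indicator of the row and the column of observation $i$, then $R_i\ge(Zf)_i^2/\|Zf\|^2=2/(n+1)$; compare Coppersmith, Feige and Shearer (1996). As $N=mn/2$,

$$\omega_0\bar G\le\sum_iR_i^2\le\frac2{n+1}\sum_iR_i+\sum_i\Big(R_i-\frac2{n+1}\Big)\le\frac{3m}{n+1}.$$

*Example 3: spatial counts.* Let $\eta$ be a stationary field on the $s$-dimensional unit torus, whose covariance has Fourier coefficients $f_l=O\{(1+\|l\|)^{-2\gamma-s}\}$ with $\gamma>0$. Counts are recorded on a regular lattice of $N$ points, with $\omega_0=n/N$. The discrete Fourier transform diagonalizes $K$. Since $x/(1+nx)$ is subadditive in $x$, we get $c_i\le\sum_lf_l/(1+nf_l)$. Hence $\bar G=O\{n^{(s-2\gamma)/(s+2\gamma)}\}$, uniformly in $N$. If $\gamma>s/2$, the entire error tends to zero as the intensity $n$ grows, however fine the lattice.

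### 3.5. Confidence regions and consistency

Let $\Pi$ be a probability measure on $\Theta$ chosen without reference to $Y$; it may have finite support. For $0<\alpha<1$, put

$$\mathcal R=\Big\{\theta:\ \underline\ell(\theta)+\widehat\Delta(\theta)>\log\alpha+\log\int e^{\underline\ell(t)}\,\Pi(dt)\Big\}.$$

**Theorem 5.** *If* (A1) *holds, then $P_\theta(\theta\in\mathcal R)\ge1-\alpha$ for every $\theta$ and every design.*

This is the mixture likelihood ratio region of Robbins (1970), with each likelihood replaced by a bound in the safe direction. Wasserman, Ramdas and Balakrishnan (2020) noted that such relaxations preserve validity, and (3.3) supplies the bounds. Theorem 5 applies to matched pairs, and to other designs in which $\widehat{\underline\theta}$ may be inconsistent. It remains true with $G(\widehat w)/6$ in place of $\widehat\Delta$.

To measure distance from the true value $\theta^0$ in a way that makes sense for all designs, we use the Rényi divergence of order $1/2$,

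$$\rho(\theta)=-2\log\sum_y\{P_\theta(Y=y)\,P_{\theta^0}(Y=y)\}^{1/2}.$$

The two error probabilities of any test between $\theta$ and $\theta^0$ sum to at least $e^{-\rho(\theta)}/2$. No method, therefore, can reliably distinguish values at which $\rho$ is bounded. Our last condition is:

(A4) $\Theta=[0,1]^k$ and, for some $T\ge\max(3,\kappa)$, all entries of $\nu$ and $K$ are $T$-Lipschitz in $\theta$ for the maximum norm. In addition, $\sup_\theta\sum_iE_\theta Y_i\le T$ in the Poisson model, and $N\le T$ in the logistic model.

Any rectangle can be rescaled to this form, and $T$ enters only through its logarithm.

**Theorem 6.** *Assume* (A2)–(A4). *With probability at least $1-\alpha$ under $\theta^0$,*

$$\rho(\theta)\le\ell(\theta^0)-\underline\ell(\theta)+21k\log(2T/\alpha)\quad\text{for all }\theta\in\Theta. \tag{3.4}$$

*Consequently, along any sequence of designs with $\kappa$ fixed,*

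$$\rho(\widehat{\underline\theta})=O_p\{\bar G(\theta^0)+k\log T\}. \tag{3.5}$$

*In the Poisson model with $\Pi$ uniform, with probability at least $1-\alpha$ every $\theta\in\mathcal R$ satisfies*

$$\rho(\theta)\le\widehat\Delta(\theta^0)+\widehat\Delta(\theta)+32k\log(2T/\alpha). \tag{3.6}$$

In the Poisson case one may truncate $\widehat\Delta(\theta)$ at $e^{13\kappa}\bar G(\theta)/(6\alpha)$ in the definition of $\mathcal R$. By Theorem 4 and Markov's inequality, the coverage is then at least $1-2\alpha$. The proof of (3.6) shows that $\rho=O_p(\sup_\theta\bar G+k\log T)$ uniformly over the resulting region.

By (3.5), $\widehat{\underline\theta}$ is consistent whenever, for each $\epsilon>0$,

$$\frac{\inf_{\|\theta-\theta^0\|\ge\epsilon}\rho(\theta)}{\bar G(\theta^0)+k\log T}\to\infty .$$

The numerator can be bounded by a subset argument like that of Jiang (2013). Discarding data cannot increase $\rho$, and $\rho$ is additive over independent blocks. If the data contain independent copies of a fixed block that identifies $\theta$, then continuity and compactness make the numerator at least a positive multiple of the number of copies.

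Consider the Poisson versions of Examples 1 and 2, with the intercept and variances in a fixed rectangle, so that $T=O(N)$. In Example 1, one observation from each group identifies $\theta$ through its first two moments. Consistency follows if $m^{-1}\sum_jn_j^{-1}\to0$ and $m^{-1}\log N\to0$.

In Example 2, take blocks of three cells, of which the first two share a row and the last two share a column. Such a block identifies $\theta$ through its means and covariances, and it uses four levels. If $n\ge4$ and at most $m/16$ blocks have been chosen, at least $mn/4\ge m$ cells avoid all levels used so far. Viewed as edges of a bipartite graph, these cells contain a cycle, and hence another block. There are thus at least $m/16$ independent blocks. Consistency follows for every pattern of cells as soon as $n\to\infty$, however slowly.

## 4. Proofs

Theorem 1 rests on the fact that, after standardization by the variational covariance, the leverages decompose the identity matrix. Theorems 2 and 3 then become one-dimensional calculations. For Theorem 4 we apply Theorem 1 at weights built from the exact conditional law, whose moments can be computed under the model. Theorems 5 and 6 combine these results with likelihood ratio inequalities.

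We use two inequalities of Brascamp and Lieb.

(BL1) If unit vectors $v_j\in\mathbb R^d$ and positive numbers $\gamma_j$ satisfy $\sum_j\gamma_jv_jv_j^{\mathrm T}=I$, then for non-negative integrable functions $F_j$ on the line,

$$\int_{\mathbb R^d}\prod_jF_j(v_j^{\mathrm T}x)^{\gamma_j}\,dx\le\prod_j\Big(\int F_j\Big)^{\gamma_j}.$$

This is Ball's (1989) form of the inequality of Brascamp and Lieb (1976a).

(BL2) If $\xi$ has density proportional to $e^{-U}$, where $U$ has a continuous positive definite Hessian, then $\operatorname{var}(b^{\mathrm T}\xi)\le E[b^{\mathrm T}\{\nabla^2U(\xi)\}^{-1}b]$ for each vector $b$ (Brascamp and Lieb (1976b), Theorem 4.1).

Throughout, $\phi$ is the standard normal density, and $\varepsilon,\varepsilon'$ are independent standard normal variables. For a function $\psi$ on the line, let

$$J(\psi)=\log\int e^{-\psi}+E\psi(\varepsilon)-\tfrac12\log(2\pi e).$$

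This is the divergence $\mathrm{KL}(\phi\,\|\,e^{-\psi}/\!\int e^{-\psi})$. Writing $\bar\eta=\nu+Kr$, we have

$$\mathrm{KL}(q_i\,\|\,\pi_i)=J(\psi_i),\qquad\psi_i(t)=h_i^{-1}\big\{V_i(\bar\eta_i+c_i^{1/2}t)+r_ic_i^{1/2}t\big\}+\text{constant}. \tag{4.1}$$

### 4.1. Proof of Theorem 1

Write $\Lambda=\Lambda(w)$ and $\xi=A^{\mathrm T}r+\Lambda^{1/2}x$. The vectors $u_i=c_i^{-1/2}\Lambda^{1/2}a_i$ have unit length, and $\eta_i=\bar\eta_i+c_i^{1/2}u_i^{\mathrm T}x$. Let $\Lambda=\sum_j\gamma_jv_jv_j^{\mathrm T}$ be a spectral decomposition. Then

$$\sum_ih_iu_iu_i^{\mathrm T}+\sum_j\gamma_jv_jv_j^{\mathrm T}=\Lambda^{1/2}(A^{\mathrm T}WA+I)\Lambda^{1/2}=I. \tag{4.2}$$

Taking traces gives $\sum_ih_i+\sum_j\gamma_j=d$. Under $q_{r,w}$ the vector $x$ is standard normal, so by (4.2) its density is

$$\prod_i\phi(u_i^{\mathrm T}x)^{h_i}\prod_j\phi(v_j^{\mathrm T}x)^{\gamma_j}. \tag{4.3}$$

Next, $\|\xi\|^2/2=r^{\mathrm T}\eta+x^{\mathrm T}\Lambda x/2+\text{constant}$. Let $\varpi_i=e^{-\psi_i}/\int e^{-\psi_i}$. The density of $x$ under $p$ is then

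$$z^{-1}\prod_i\varpi_i(u_i^{\mathrm T}x)^{h_i}\prod_j\phi(v_j^{\mathrm T}x)^{\gamma_j}, \tag{4.4}$$

where $z$ is a normalizing constant. By (BL1) and (4.2), $z\le1$. Taking the expectation under $q_{r,w}$ of the logarithm of the ratio of (4.3) to (4.4), we get

$$\mathrm{KL}(q_{r,w}\|\,p)=\Delta(r,w)+\log z. \tag{4.5}$$

Apply (BL1) again, with $f_i(\bar\eta_i+c_i^{1/2}t)\varpi_i(t)$ in place of $\varpi_i(t)$. This gives $z\,E_p\prod_if_i^{h_i}\le\prod_i(E_{\pi_i}f_i)^{h_i}$, which by (4.5) is (3.1).

For (3.2) we use the duality between such inequalities and entropy (Carlen and Cordero-Erausquin (2009)). Take $f_i=e^{\chi_i}$ with $\chi_i$ bounded. By (3.1) and Jensen's inequality,

$$\sum_ih_i\big(E_{p_i}\chi_i-\log E_{\pi_i}e^{\chi_i}\big)\le\Delta(r,w)-\mathrm{KL}(q_{r,w}\|\,p).$$

The supremum over $\chi_i$ of the $i$th bracket is $\mathrm{KL}(p_i\|\pi_i)$. Together with (2.1), this proves (3.2).

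### 4.2. Proof of Theorem 2

Let $r=Y-w$. By the definition of $\delta_i$, we have $\bar\eta_i=\log w_i-\delta_i-c_i/2$. Substitute $q_{r,w}$ into (2.1), and use $\operatorname{tr}\Lambda(w)-d=-\sum_ih_i$ and $Y^{\mathrm T}\bar\eta=r^{\mathrm T}\nu+r^{\mathrm T}Kr+w^{\mathrm T}\bar\eta$. The result is

$$\underline\ell(\theta,q_{r,w})=D(w)-\sum_iw_i\,g(-\delta_i). \tag{4.6}$$

This gives the lower bound in (iii).

Up to a constant, $V_i(\eta)+r_i\eta=w_i\,g(\eta-\log w_i)$. So under $\pi_i$ the variable $e^\eta$ is gamma with mean $w_i$ and shape $1/c_i$, and we may take

$$\psi_i(t)=c_i^{-1}g\big(c_i^{1/2}t-\delta_i-c_i/2\big).$$

Since $\int e^{-ag(s)}ds=e^aa^{-a}\Gamma(a)$, we have $\log\int e^{-\psi_i}=S(1/c_i)+\frac12\log(2\pi)$. Also $E\psi_i(\varepsilon)=g(-\delta_i)/c_i+\frac12$. Therefore

$$h_iJ(\psi_i)=h_iS(1/c_i)+w_i\,g(-\delta_i). \tag{4.7}$$

Combining (3.2), (4.6) and (4.7) proves the upper bound in (iii).

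By (2.2), $\widehat r=Y-\widehat w$ and $\delta_i(\widehat w)=0$ for all $i$. Thus (4.7) and (3.3) give (i). For later use, note that $D(w)-\sum_iw_i\log w_i$ is convex and that the gradient of $D$ vanishes at $\widehat w$. Hence $\underline\ell(\theta)=D(\widehat w)=\min_wD(w)$, and

$$D(w)-D(\widehat w)\ge\sum_i\Big(w_i\log\frac{w_i}{\widehat w_i}-w_i+\widehat w_i\Big)\ge\big\|\sqrt w-\sqrt{\widehat w}\big\|^2, \tag{4.8}$$

where square roots are taken entrywise.

For (ii), take $N=d=1$, $A=\sigma$ and $\nu=\sigma^2(a-Y)$, and let $\sigma\to\infty$. The equation $\delta_1=0$ reads

$$\log\widehat w=\sigma^2(a-\widehat w)+\widehat c/2,\qquad\widehat c=1/(\sigma^{-2}+\widehat w).$$

If $\widehat w\le a-\epsilon$, the left side is at most $\log a$ and the right side is at least $\sigma^2\epsilon$. If $\widehat w\ge a+\epsilon$, the left side is at least $\log a$ and the right side is at most $1/(2a)-\sigma^2\epsilon$. So $\widehat w\to a$, $\widehat c\to1/a$ and $\widehat h\to1$.

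In (4.4) we now have $z=\int\varpi^{\widehat h}\phi^{1-\widehat h}\le1$, and $\varpi$ converges pointwise to a density. Fatou's lemma gives $z\to1$, and (4.5) gives $\ell-\underline\ell\to S(a)$.

### 4.3. Proof of Theorem 3

Fix $i$, and write $\psi=\psi_i$ and $c=\widehat c_i$. By (2.2), (4.1) and (A1),

$$E\psi'(\varepsilon)=0,\qquad E\psi''(\varepsilon)=1,\qquad\psi''>0,\qquad|\psi'''|\le c^{1/2}\psi''.$$

It suffices to show that $J(\psi)\le c/6$. We use a transport argument of the kind in Cordero-Erausquin (2002).

Let $\zeta$ be the increasing, continuously differentiable map that carries $\phi$ to the density $\varpi\propto e^{-\psi}$, so that $\varpi(\zeta)\zeta'=\phi$. The density $\varpi$ is log-concave, so it has finite entropy and finite moments. Taking logarithms and expectations, and then using convexity of $\psi$,

$$J(\psi)=E\big[\psi(\varepsilon)-\psi\{\zeta(\varepsilon)\}+\log\zeta'(\varepsilon)\big]\le E\big[\psi'(\varepsilon)\{\varepsilon-\zeta(\varepsilon)\}+\log\zeta'(\varepsilon)\big]. \tag{4.9}$$

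Define

$$\tau_s(t)=E\psi''\{st+(1-s^2)^{1/2}\varepsilon'\},\qquad\tau=\int_0^1\tau_s\,ds.$$

The Gaussian covariance identity (Houdré and Pérez-Abreu (1995)) gives $\operatorname{cov}\{\psi'(\varepsilon),f(\varepsilon)\}=E\{\tau(\varepsilon)f'(\varepsilon)\}$ for Lipschitz $f$. Apply it to $\zeta$ truncated at $\pm j$, and let $j\to\infty$. Dominated convergence on the left and monotone convergence on the right give $E(\psi'\zeta)=E(\tau\zeta')$.

Also $E\{\psi'(\varepsilon)\varepsilon\}=1$, and $\log\zeta'\le\tau\zeta'-1-\log\tau$. Substituting into (4.9), and using concavity of the logarithm,

$$J(\psi)\le-E\log\tau(\varepsilon)\le-\int_0^1E\log\tau_s(\varepsilon)\,ds.$$

Now $E\tau_s(\varepsilon)=1$ and $|\tau_s'|\le sc^{1/2}\tau_s$, so $\log\tau_s$ is $sc^{1/2}$-Lipschitz. An $L$-Lipschitz function $f$ satisfies $\log Ee^{f(\varepsilon)}-Ef(\varepsilon)\le L^2/2$ (Boucheron, Lugosi and Massart (2013), Theorem 5.5). Hence $-E\log\tau_s(\varepsilon)\le s^2c/2$, and integration over $s$ gives $c/6$.

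### 4.4. Proof of Theorem 4

In this section $M$ denotes constants that depend only on $\kappa$.

#### 4.4.1. Dependence on the weights

By Woodbury's formula, $C(w)=K-K(K+W^{-1})^{-1}K$. Hence $c_i\le\kappa$. Since matrix inversion is convex and order-reversing, $c_i$ is a concave non-decreasing function of $(1/w_1,\dots,1/w_N)$. From the definition of $\Lambda(w)$, we have $c_i(w/b)\le b\,c_i(w)$ for $b\ge1$. Furthermore,

$$\frac{\partial c_i}{\partial w_j}=-C_{ij}^2,\qquad\sum_jw_jC_{ij}^2=a_i^{\mathrm T}(\Lambda-\Lambda^2)a_i\le c_i .$$

Bounding the concave function by its tangent at $\omega$ gives

$$c_i(w)\le c_i(\omega)+\sum_j\omega_jC_{ij}(\omega)^2\Big(\frac{\omega_j}{w_j}-1\Big)=c_i(\omega)\Big(\gamma_{i0}+\sum_{j=1}^N\gamma_{ij}\frac{\omega_j}{w_j}\Big). \tag{4.10}$$

Here $\gamma_{i0},\dots,\gamma_{iN}$ are non-negative, sum to one, and do not depend on $w$.

We also need the inequality

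$$\big|G(w)^{1/2}-G(w')^{1/2}\big|\le\kappa\,\big\|\sqrt w-\sqrt{w'}\big\|. \tag{4.11}$$

To prove it, regard the vector with entries $w_i^{1/2}c_i(w)$, whose length is $G(w)^{1/2}$, as a function of $\sqrt w$. Its Jacobian is the symmetric matrix $\operatorname{diag}(c)-2B\circ C$, where $B=W^{1/2}CW^{1/2}$ and $\circ$ is the entrywise product. Since $0\preceq B\preceq I$, Schur's product theorem gives $0\preceq B\circ C\preceq\operatorname{diag}(c)$. The Jacobian therefore has norm at most $\kappa$, and (4.11) follows.

#### 4.4.2. Weights from the exact conditional law

As $V_i'$ is continuous and strictly increasing, we may define $\eta_i^*$, $r_i^*$ and $w_i^*$ by

$$V_i'(\eta_i^*)=E_pV_i'(\eta_i)=-r_i^*,\qquad w_i^*=V_i''(\eta_i^*).$$

Integration by parts gives $E_p\xi=A^{\mathrm T}r^*$. Thus $\bar\eta=\nu+Kr^*$ equals $E_p\eta$. By (A1),

$$w_i^*e^{-|s|}\le V_i''(\eta_i^*+s)\le w_i^*e^{|s|}. \tag{4.12}$$

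Integrating, $w_i^*(1-e^{-s})\le V_i'(\eta_i^*+s)-V_i'(\eta_i^*)\le w_i^*(e^s-1)$ for all real $s$. Put $s=\eta_i-\eta_i^*$ and take expectations under $p$. The middle term has mean zero, so

$$-\log E_pe^{-\eta_i}\le\eta_i^*\le\log E_pe^{\eta_i}. \tag{4.13}$$

We claim that

$$|\eta_i^*-\bar\eta_i|\le e^{5\kappa/2}c_i(w^*). \tag{4.14}$$

The negative log-density of $p$, or of any exponential tilt of $p$, has Hessian $I+A^{\mathrm T}\operatorname{diag}\{V_j''(\eta_j)\}A\succeq I$. By (BL2), $b^{\mathrm T}\xi$ has variance at most $\|b\|^2$ under every tilt. Integrating this bound on the second derivative of the cumulant generating function gives

$$\log E_p\exp\{b^{\mathrm T}(\xi-E_p\xi)\}\le\|b\|^2/2. \tag{4.15}$$

With (4.13), this shows that $|\eta_j^*-\bar\eta_j|\le\kappa/2$ for all $j$.

Now fix $i$. For $|t|\le1$, let $E_t$ and $\operatorname{var}_t$ refer to the law proportional to $e^{t\eta_i}p$. Since $E_pe^{t(\eta_i-\bar\eta_i)}\ge1$ and $\|ta_i\pm a_j\|^2\le4\kappa$, (4.15) gives

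$$E_te^{\pm(\eta_j-\eta_j^*)}\le e^{\kappa/2}\,E_p\exp\{t(\eta_i-\bar\eta_i)\pm(\eta_j-\bar\eta_j)\}\le e^{5\kappa/2}.$$

By (4.12), $E_t\{1/V_j''(\eta_j)\}\le2e^{5\kappa/2}/w_j^*$. Then (BL2), Jensen's inequality and the properties of $c_i$ in Section 4.4.1 yield

$$\operatorname{var}_t(\eta_i)\le E_t\,c_i\{V_1''(\eta_1),\dots,V_N''(\eta_N)\}\le2e^{5\kappa/2}c_i(w^*).$$

Integrating twice in $t$ gives $\log E_pe^{\pm(\eta_i-\bar\eta_i)}\le e^{5\kappa/2}c_i(w^*)$. With (4.13), this proves (4.14).

Next let $X_j=\exp|\eta_j^*-\nu_j|$ and $X_0=1$. By (4.13), $X_j\le E_\theta(e^{|\eta_j-\nu_j|}\mid Y)$. Therefore $E_\theta X_j^3\le E_\theta e^{3|\eta_j-\nu_j|}\le2e^{9\kappa/2}$. By (4.12), both $w_j^*/\omega_j$ and $\omega_j/w_j^*$ are at most $X_j$. So (4.10) and convexity of the square give

$$w_i^*c_i(w^*)^2\le\omega_ic_i(\omega)^2\sum_{j=0}^N\gamma_{ij}X_iX_j^2 .$$

The $\gamma_{ij}$ are not random, so Hölder's inequality gives

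$$E_\theta G(w^*)\le2e^{9\kappa/2}\,\bar G(\theta). \tag{4.16}$$

#### 4.4.3. Completion of the proof

Apply Theorem 1 at $(r^*,w^*)$. Fix $i$, and put $\sigma=c_i(w^*)^{1/2}\le\kappa^{1/2}$ and $t^*=(\eta_i^*-\bar\eta_i)/\sigma$. By (4.14), $|t^*|\le M\sigma$. Choose the constant in (4.1) so that $\psi_i(t^*)=0$. Then $\psi_i'(t^*)=0$, and by (4.12), $e^{-\sigma|x|}\le\psi_i''(t^*+x)\le e^{\sigma|x|}$. Integrating twice,

$$-\frac{\sigma|x|^3}6\le\psi_i(t^*+x)-\frac{x^2}2\le\frac{\sigma|x|^3e^{\sigma|x|}}6,\qquad\psi_i(t^*+x)\ge e^{-\sqrt\kappa}\big(|x|-\tfrac12\big).$$

Let $u(t)=\psi_i(t)-t^2/2$. Its negative and positive parts satisfy

$$u_-(t)\le M\sigma(1+|t|^3),\qquad u_+(t)\le M\sigma(1+|t|^3)e^{\sqrt\kappa|t|}.$$

With $u$ evaluated at $\varepsilon$ inside expectations, it follows that

$$J(\psi_i)=Eu+\log Ee^{-u}\le E(e^{-u}-1+u)\le\tfrac12Eu_+^2+\tfrac12(2\pi)^{-1/2}\int u_-^2e^{-\psi_i}\le M\sigma^2 .$$

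By (3.2), $\ell(\theta)-\underline\ell(\theta)\le\Delta(r^*,w^*)\le MG(w^*)$. The first assertion of the theorem now follows from (4.16).

In the Poisson model $r^*=Y-w^*$ and $\delta_i(w^*)=\eta_i^*-\bar\eta_i-c_i(w^*)/2$. Jensen's inequality gives $\eta_i^*\ge\bar\eta_i$. Hence $-\delta_i\le\kappa/2$ and, by (4.14), $|\delta_i|\le e^{5\kappa/2}c_i(w^*)$. It follows that $g(-\delta_i)\le e^{6\kappa}c_i(w^*)^2$. By (4.8), (4.6) and the inequality $D(\widehat w)\ge\underline\ell(\theta,q_{r^*,w^*})$,

$$\big\|\sqrt{w^*}-\sqrt{\widehat w}\big\|^2\le\sum_iw_i^*\,g(-\delta_i)\le e^{6\kappa}G(w^*).$$

Then (4.11) gives $G(\widehat w)\le(1+\kappa e^{3\kappa})^2G(w^*)\le e^{8\kappa}G(w^*)$. The second assertion follows from this, (4.16) and Theorem 2(i).

### 4.5. Proof of Theorem 5

Let $f_\theta$ be the density of $Y$, and let $\bar f=\int f_t\,\Pi(dt)$. If $\theta\notin\mathcal R$, then by (3.3),

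$$f_\theta(Y)\le e^{\underline\ell(\theta)+\widehat\Delta(\theta)}\le\alpha\int e^{\underline\ell(t)}\,\Pi(dt)\le\alpha\bar f(Y).$$

The integral of $f_\theta$ over the set where $f_\theta\le\alpha\bar f$ is at most $\alpha$.

### 4.6. Proof of Theorem 6

Put $b=2T/\alpha\ge6$ and $Y_\bullet=\sum_iY_i$. By Markov's inequality, $Y_\bullet\le b$ with probability at least $1-\alpha/2$. We first show that on this event $\underline\ell$ is $b^8$-Lipschitz in the Poisson model, and that $\ell$ is $b^8$-Lipschitz in the logistic model.

Consider the Poisson model. Use $D(\widehat w)\le\lim_{w\to0}D(w)$ and $\log|I+A^{\mathrm T}WA|\le\sum_iw_iK_{ii}$, and recall that $E_\theta Y_i=\exp(\nu_i+K_{ii}/2)$. These give

$$\sum_i\Big(\widehat w_i\log\frac{\widehat w_i}{E_\theta Y_i}-\widehat w_i\Big)\le\tfrac12Y^{\mathrm T}KY\le\tfrac12\kappa Y_\bullet^2 .$$

As $w\log(w/a)\ge2w-ea$, we obtain $\sum_i\widehat w_i\le eT+\kappa Y_\bullet^2/2\le b^3$ for every $\theta$.

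Fix $w$ with $\sum_iw_i\le b^3$, and regard $D(w)$ as a function of $(\nu,K)$. Its gradients in $\nu$ and $K$ are $r$ and $\frac12(rr^{\mathrm T}-W+WCW)$. Along the segment joining two values of $(\nu,K)$ we have $|C_{ij}|\le\kappa$. So the absolute entries of the gradients sum to at most

$$2b^3+2b^6+\tfrac12(b^3+\kappa b^6)\le b^7 .$$

By (A4), $D(w)$ is $b^8$-Lipschitz in $\theta$. So is $\underline\ell(\theta)$, which is its minimum over such $w$.

In the logistic model, $F=\exp(-\sum_iV_i)$ satisfies $|\partial_iF|\le F$ and $|\partial_i\partial_jF|\le F$. Along a segment in $(\nu,K)$ with direction $(\dot\nu,\dot K)$, the derivative of $EF(\eta)$ is $\sum_i\dot\nu_iE\partial_iF+\frac12\sum_{i,j}\dot K_{ij}E\partial_i\partial_jF$. Hence $\ell$ has Lipschitz constant at most $T(N+N^2/2)\le b^8$.

Divide $\Theta$ into $L=\lceil b^8\rceil^k\le b^{9k}$ equal closed cubes. By Scheffé's lemma $\rho$ is continuous, so we may choose $\theta_j$ to maximize it over the $j$th cube. In either model, every $\theta$ in that cube satisfies $\ell(\theta_j)\ge\underline\ell(\theta)-1$.

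Under $\theta^0$, the variable $\exp[\{\ell(\theta_j)-\ell(\theta^0)\}/2]$ has mean $e^{-\rho(\theta_j)/2}$. Apply Markov's inequality and a union bound, as in Barron and Cover (1991). With probability at least $1-\alpha/2$,

$$\rho(\theta_j)\le\ell(\theta^0)-\ell(\theta_j)+2\log(2L/\alpha)\quad\text{for all }j.$$

Since $\rho(\theta)\le\rho(\theta_j)$ and $1+2\log(2L/\alpha)\le21k\log b$, (3.4) holds on the intersection of the two events. As $\underline\ell(\widehat{\underline\theta})\ge\underline\ell(\theta^0)$, (3.5) follows from (3.4), Theorem 4 and Markov's inequality.

Finally, in the Poisson model, integrating over a cube that contains $\theta^0$ gives $\log\int e^{\underline\ell}\,d\Pi\ge\underline\ell(\theta^0)-1-\log L$. For $\theta\in\mathcal R$, therefore,

$$\ell(\theta^0)-\underline\ell(\theta)\le\widehat\Delta(\theta^0)+\widehat\Delta(\theta)+1+\log(L/\alpha).$$

Since $1+\log(L/\alpha)\le11k\log b$, substitution into (3.4) proves (3.6).

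## 5. Discussion

Under (A1), a Gaussian variational fit contains what is needed to bound its own error. Reporting $\sum_i\widehat w_i\widehat c_i^{\,2}$ alongside the lower bound gives an interval that contains the exact log-likelihood, and hence intervals for likelihood ratios. It also confines any exact maximum likelihood estimate to the set on which $\underline\ell+\widehat\Delta\ge\sup\underline\ell$.

The theory has limitations. In the balanced random intercept model, $\bar G$ is of order $m/n$ and the information about the variance is of order $m$. The approximation term in (3.5) then corresponds to an error of order $n^{-1/2}$, larger than the $n^{-1}$ of Hall, Ormerod and Wand (2011). The loss arises because we bound the error in the log-likelihood and not its derivative. For the same reason $\mathcal R$ is conservative, and it need not shrink to a point when group sizes are bounded.

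The dependence on $\kappa$ in Theorem 4 is crude, though it does not affect the bounds computed from the fit. We do not know whether $1/6$ can be lowered to $1/12$ throughout the class (A1). Probit responses lie outside that class, so only Theorem 1 applies to them.
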